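\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathcal{E}_\theta}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Agg}{Agg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

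\title{ClipProx: Settling the Round Complexity of\\ Byzantine-Robust Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faulty workers and costly synchronization are two basic obstacles in distributed learning.
The best accuracy that $M$ workers with $n$ samples each can reach when an $\alpha$ fraction of them is Byzantine is well understood.
For general convex losses, however, the known methods that reach it use a number of communication rounds that is polynomial in $n$.
In this paper, we determine how many rounds are needed, up to logarithmic factors.
We introduce ClipProx, a protocol that, in about $R$ rounds and in any dimension, adds only $O(\min\{1/(R\sqrt n),\,L/(nR^2)\})$ to the statistical error, where $L\le\infty$ is the smoothness of the loss.
We prove a matching lower bound for all protocols with messages of polynomial length.
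In particular, Lipschitz losses require $\tilde\Theta(1/\alpha)$ rounds for every $M\ge\alpha^{-2}$.
Additional workers cannot replace these rounds, although on the same instances they can when there are no faults.
\end{abstract}

\section{Introduction}
Training is often spread over many machines, some of which may fail or be compromised.
The standard worst-case model treats such machines as \emph{Byzantine}: they may collude and send arbitrary messages \citep{blanchard,chen17}.
Since every synchronization is also expensive, \citet{yin} set the goal of learning methods that are at once robust, statistically optimal, and communication-efficient.

The statistical part of this goal is well understood.
With $M$ workers, $n$ samples per worker, and a Byzantine fraction $\alpha$, the optimal excess loss is of order $\Gamma/\sqrt n$, where $\Gamma\approx\alpha+M^{-1/2}$ for bounded gradient noise \citep{alistarh}.
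The communication part has remained open.
For example, on smooth losses, the method of \citet{alistarh} with $R$ rounds and minibatches of size $n/R$ has excess loss of order
\[
\underbrace{\frac{L}{R}}_{\text{cost of few rounds}}+\underbrace{\frac{\Gamma}{\sqrt n}}_{\text{statistical error}} .
\]
Write $R_{\min}$ for the number of rounds at which the statistical error starts to dominate.
Here $R_{\min}\approx L\sqrt n/\Gamma$, so workers with more data must communicate more often.
Acceleration alone does not remove this dependence, even without faults (Table~\ref{tab:main}).

The natural remedy is to compute more between rounds and to reuse local data.
Byzantine workers make this difficult in two ways.
First, no worker can be trusted to take a long sequence of steps on behalf of the others.
Second, once a batch is reused, the adversary can \emph{steer} the iterates toward points at which the honest gradients on that batch are atypical.
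The usual defense is uniform convergence, which costs dimension factors that are unavoidable for convex losses \citep{feldman16}.

\begin{table}[t]
\centering\small
\caption{\small Excess loss and $R_{\min}$ for convex losses with bounded noise, $\sigma=G=D=1$, up to logarithmic factors. The stochastic gradient methods use minibatches of size $n/R$.}
\label{tab:main}
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{p{5.2cm}ll}
\toprule
\textbf{Method} & \textbf{Rate} & $\boldsymbol{R_{\min}}$\\
\midrule
Byzantine SGD, nonsmooth\newline\citep{alistarh} & $\dfrac1{\sqrt R}+\dfrac{\Gamma}{\sqrt n}$, \ $R\le n$ & not reached if $\Gamma\ll1$\\
Byzantine SGD, smooth\newline\citep{alistarh} & $\dfrac LR+\dfrac{\Gamma}{\sqrt n}$ & $L\sqrt n/\Gamma$\\
Accelerated SGD, no faults\newline\citep{lan} & $\dfrac L{R^2}+\dfrac1{\sqrt{Mn}}$ & $n^{1/4}\sqrt{L/\Gamma}$\\
\midrule
ClipProx (Theorem~\ref{thm:main}) and\newline lower bounds (Section~\ref{sec:lower}) & $\min\left\{\dfrac1{R\sqrt n},\dfrac{L}{nR^2}\right\}+\dfrac{\Gamma}{\sqrt n}$ & $1+\min\left\{\dfrac1\Gamma,\dfrac{\sqrt{L/\Gamma}}{n^{1/4}}\right\}$\\
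\bottomrule
\end{tabular}
\end{table}

We address both difficulties with ClipProx, a protocol built from three mechanisms:
\begin{itemize}
\item \textbf{Robust drift correction:} each worker aligns its local loss with a robust estimate of the population gradient at a common anchor.
\item \textbf{Clipped consensus:} the workers reach agreement through messages of bounded norm. The analysis needs their gradients to concentrate at one fixed point, so steering does no harm.
\item \textbf{Fast localization:} a doubly exponential schedule converts distance guarantees into loss guarantees and improves the anchor.
\end{itemize}

\paragraph{Our Contributions:}
\begin{itemize}
\item \textbf{The Optimal Trade-off Between Rounds and Accuracy.}
ClipProx attains the last row of Table~\ref{tab:main} in every dimension, even if the corrupted set changes in each round (Theorem~\ref{thm:main}).
To our knowledge, it is the first robust method for general convex losses that reaches the statistical error without polynomially many rounds in $n$.
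\item \textbf{A Reduction to Robust Mean Estimation.}
For smooth losses and large $n$, any robust mean estimator yields a learner of the same accuracy in a doubly logarithmic number of rounds, squared (Theorem~\ref{thm:reduction}).
This includes estimators whose Byzantine error depends only on the largest directional variance.
\item \textbf{Robustness Requires Interaction.}
We prove a matching lower bound for arbitrary protocols with bounded replies (Theorem~\ref{thm:lower}).
It does not weaken as $M\to\infty$, whereas polynomially many fault-free workers solve the same instances in one round (Proposition~\ref{prop:separation}).
\end{itemize}

\paragraph{Related Work.}
\citet{yin} analyze robust gradient descent and give a one-round method for strongly convex quadratics; \citet{zhu} improve the dependence on the dimension.
Momentum methods \citep{karimireddy,dahan24}, their compressed variants \citep{li26}, and robust local SGD \citep{data,allouah} do not attain the rate of Table~\ref{tab:main}.
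Robust surrogate-likelihood methods use few rounds, but rely on curvature and on a trusted local dataset \citep{zhou}.
Without faults, few rounds are known to suffice for smooth losses \citep{dane,lee,wang17}.
\citet{arjevani} and \citet{lee} prove multi-round lower bounds for restricted classes of algorithms.

Several ingredients of our proofs are known.
Correcting drift by evaluating one batch at two points goes back to SVRG and DANE \citep{svrg,dane}, and \citet{mixvr} use such a correction to make the number of fault-free rounds independent of $n$.
Bounding a worker's influence through a norm penalty on disagreement is due to \citet{rsa}, with an ADMM version by \citet{lin}.
Our server runs an accelerated primal--dual iteration \citep{chambolle,wang18}.
Proximal localization is from \citet{fkt} and \citet{davis}; the latter combine it with robust distance estimation.
The lower bound combines pointer chasing \citep{nisan} with the hide-and-seek argument of \citet{shamir14}.

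\paragraph{Settings.}
We minimize $F(x):=\E_{z\sim\D}f(x;z)$ over a compact convex set $\X\subset\reals^d$ of diameter at most $D$, where $\D$ is unknown.
Let $x^\star$ be a minimizer and $\Delta(x):=F(x)-F(x^\star)$.
Each of $M$ workers may draw $n$ independent samples in total, at times of its choice.
In a round, the server sends a message to each worker and receives a reply.
Local computation is unrestricted.
The server's output $x_{\rm out}\in\X$ is judged by $\E\Delta(x_{\rm out})$.

In every round, an adversary may replace up to $\alpha M$ replies, where $\alpha\le1/3$.
It knows $\D$, the protocol, all messages including the current replies, and all samples drawn so far.
As in \citet{alistarh}, it does not know samples that have not yet been drawn.
A fixed set of Byzantine workers is a special case: give each of them an honest copy whose replies are always replaced.

\paragraph{Assumptions.}
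We assume the following, with known constants.

\noindent\textbf{Convexity}: each $f(\cdot;z)$ is convex and differentiable on $\reals^d$, $\nabla F=\E\nabla f(\cdot;z)$, and $\norm{\nabla F}\le G$ on $\X$.

\noindent\textbf{Smoothness}: each $\nabla f(\cdot;z)$ is $L$-Lipschitz. We allow $L=\infty$, in which case terms containing $L$ are dropped from minima.

\noindent\textbf{Noise}: one of the following holds for all $x\in\X$:
\[
\text{(V)}\quad\E\norm{\nabla f(x;z)-\nabla F(x)}^2\le\sigma^2,
\qquad\quad
\text{(B)}\quad\norm{\nabla f(x;z)-\nabla F(x)}\le\sigma\ \text{ almost surely}.
\]
Nondifferentiable $G$-Lipschitz losses are covered with $L=\infty$ and $\sigma=2G$, by passing to an arbitrarily close Moreau envelope.
We set
\[
a:=\max\{\alpha,1/M\},\qquad
s:=\begin{cases}a^{-1/2}&\text{under (V)},\\ \sqrt{2\ln(2/a)}&\text{under (B)},\end{cases}
\qquad \Gamma:=as+M^{-1/2}.
\]
Thus $\Gamma=\Theta(\sqrt\alpha+M^{-1/2})$ under (V), and $\Gamma=\Theta(\alpha\sqrt{\ln(1/\alpha)}+M^{-1/2})$ under (B).

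\noindent\textbf{Notation:}
Norms are Euclidean, $\avg_i:=\frac1M\sum_{i=1}^M$, and $(t)_+:=\max\{t,0\}$.
The projection onto the ball of radius $\tau$ about the origin is $\clip_\tau$.
It is the gradient of the convex Huber function $H_\tau(v):=\max_{\norm w\le\tau}\{\ip wv-\norm w^2/2\}$.
A geometric median of $p_1,\dots,p_M$ is a minimizer of $\sum_i\norm{p_i-\cdot}$.
Tildes on $O$ and $\Theta$ hide logarithms of $n$, $d$, $1/\Gamma$ and $G/\sigma$.

\section{ClipProx}
ClipProx runs in \emph{phases}.
A phase receives a center $c\in\X$, an anchor $y\in\X$ and a weight $\lambda>0$, and approximates the population proximal point
\begin{equation}\label{eq:u}
u:=\argmin_{x\in\X}\Big\{F(x)+\frac\lambda2\norm{x-c}^2\Big\}.
\end{equation}
Worker $i$ draws $m$ fresh samples at the start of the phase and uses their empirical loss $F_i$ in all of its rounds.
Algorithm~\ref{alg:phase} describes one phase, and Algorithm~\ref{alg:main} chains the phases.

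\paragraph{I. Robust Drift Correction.}
The workers first report $\nabla F_i(y)$.
The server combines the received vectors $\tilde g_i$ by centered clipping \citep{karimireddy} around their geometric median $\mu$:
\[
\hat g=\Agg_\theta(\tilde g_1,\dots,\tilde g_M):=\mu+\avg_i\clip_{14\theta}(\tilde g_i-\mu).
\]
Each worker then forms the corrected loss $h_i(x):=F_i(x)+\ip{\hat g-\nabla F_i(y)}{x}$.
Its gradient error at $u$ is
\begin{equation}\label{eq:zeta}
\zeta_i:=\nabla h_i(u)-\nabla F(u)
=\underbrace{\hat g-\nabla F(y)}_{\text{shared error }e}
+\underbrace{\nabla F_i(u)-\nabla F_i(y)-\nabla F(u)+\nabla F(y)}_{\text{local error }\chi_i}.
\end{equation}
The shared error is of order $\Gamma\sigma/\sqrt m$.
For smooth losses, the local error is small whenever $u$ and $y$ both have small excess loss.

\paragraph{II. Clipped Consensus.}
Each worker solves \eqref{eq:u} with $h_i$ in place of $F$.
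The geometric median $x_0$ of the solutions is about as accurate as one honest solution.
To improve on it, worker $i$ maintains a dual vector $v_i^t$ of norm at most $\tau=14\theta$, and the server moves against the average of these vectors.
Corrupted replies change that average by at most $2\alpha\tau$.

The clipping is placed inside the local problem, through $H_\tau$.
This preserves the monotonicity of $\nabla h_i$, which lets us compare every honest reply with the worker's gradient at $u$.
Since $u$ is fixed before the batch is drawn, we need no concentration at the points that the adversary influences.

\begin{algorithm}[t]
\caption{\textsc{Phase}$(c,y,\lambda,m,T)$, using $T+2$ rounds}
\label{alg:phase}
\begin{algorithmic}[1]\small
\State Set $\theta=2s\sigma/\sqrt m$, $\tau=14\theta$, $A_t=t(t+1)/2$, $\eta_t=\lambda t/4$, and $v_i^0=\hat v_0=0$
\State Worker $i$ draws $m$ samples and sends $\nabla F_i(y)$; the server applies $\Agg_\theta$ and broadcasts $\hat g$
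\State Worker $i$ sends $p_i=\argmin_{p\in\X}\{h_i(p)+\frac\lambda2\norm{p-c}^2\}$; the server takes a geometric median $x_0$
\State \textbf{if} $T=0$ \textbf{then return} the projection $\hat x$ of $x_0$ onto $\X$
\For{$t=1,\dots,T$}
\State The server broadcasts $x_t=x_0-\frac1{\lambda A_t}\big(\sum_{r=1}^{t-1}r\hat v_r+t\hat v_{t-1}\big)$ \Comment{$x_1=x_0$}
\State Worker $i$ finds $p_i^t\in\argmin_{p\in\X}\big\{h_i(p)+\lambda\ip{x_0-c}{p}+\frac1{\eta_t}H_\tau\big(v_i^{t-1}+\eta_t(x_t-p)\big)\big\}$
\State Worker $i$ sends $v_i^t=\clip_\tau\big(v_i^{t-1}+\eta_t(x_t-p_i^t)\big)$
\State The server applies $\clip_\tau$ to each reply and lets $\hat v_t$ be the average
\EndFor
\State \textbf{return} the projection $\hat x$ of $x_0-\frac1{\lambda A_T}\sum_{t=1}^Tt\hat v_t$ onto $\X$
\end{algorithmic}
\end{algorithm}

\paragraph{III. Fast Localization.}
A phase returns a point close to $u$, but the adversary may choose the direction of the error, so the loss can still be large.
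We therefore run another phase, centered at that point and with a larger $\lambda$.
The weight can almost be squared at each step, so a doubly logarithmic number of phases suffices.
We call such a sequence an \emph{epoch}.
Its output is the anchor of the next epoch, and the quality of the anchor improves at the same speed.
Both loops use the sequence
\begin{equation}\label{eq:kappa}
\kappa_j:=2^{2^{j-1}+4j-5},\qquad\text{for which}\qquad\kappa_1=1,\quad\kappa_{j+1}=2^{9-4j}\kappa_j^2.
\end{equation}

\begin{algorithm}[t]
\caption{ClipProx}
\label{alg:main}
\begin{algorithmic}[1]\small
\State \textbf{Input:} samples per worker $n$, round parameter $R\ge1$, target $\varepsilon$, any $c\in\X$
\State Set $J=1+\lceil\log_2\log_2(2+GD/\varepsilon)\rceil$
\For{$k=J,J-1,\dots,1$} \Comment{epochs}
\State $y\gets c$
\For{$j=1,\dots,J$} \Comment{phases}
\State $c\gets\textsc{Phase}\big(c,\ y,\ \kappa_k\kappa_j\varepsilon/D^2,\ \lfloor n2^{-k-j}\rfloor,\ \lceil R2^{-k-j}\rceil\big)$
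\EndFor
\EndFor
\State \textbf{return} $x_{\rm out}=c$
\end{algorithmic}
\end{algorithm}

\paragraph{ClipProx.}
We can now state the guarantees; all proofs are in the appendix.
Call an aggregation rule \emph{$\Lambda$-accurate} if, when it is used in the first round of a phase, $\E\norm{\hat g-\nabla F(y)}^2\le\Lambda^2/m$ for every $y$, $m$ and adversary.

\begin{lemma}[Phase Error]\label{lem:phase}
Fix $c,y\in\X$, $\lambda>0$ and $m\ge1$.
Suppose that either (i) $T\ge1$ and $\Lambda=\Gamma\sigma$, or (ii) $T=0$ and $\Agg_\theta$ is replaced by any $\Lambda$-accurate rule.
Then, for an absolute constant $C_1\ge1$ and every adversary, Algorithm~\ref{alg:phase} satisfies
\[
\lambda^2\,\E\norm{\hat x-u}^2\le\frac{C_1}{m}\bigg(\Lambda^2+\frac{\min\{\sigma^2,\ L(\Delta(u)+\Delta(y))\}}{\max\{T,1\}^2}\bigg).
\]
\end{lemma}

\begin{remark}
The adversary acts in all $T+2$ rounds, yet its contribution $\Lambda^2/m$ does not grow with $T$.
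Additional rounds only reduce the effect of the local errors.
\end{remark}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $R\ge1$ and
\[
\varepsilon=C\left(\frac{\Gamma\sigma D}{\sqrt n}+\min\left\{\frac{\sigma D}{R\sqrt n},\ \frac{LD^2}{nR^2}\right\}\right),
\]
and suppose that $n\ge16\log_2^2(2+GD/\varepsilon)$.
Then Algorithm~\ref{alg:main} uses at most $n$ samples per worker and at most $R+3J^2$ rounds, and $\E\Delta(x_{\rm out})\le\varepsilon$ against every adversary.
\end{theorem}

\begin{remark}\label{rem:rounds}
The statistical error dominates as soon as $R$ reaches
\begin{equation}\label{eq:rmin}
1+\min\left\{\frac1\Gamma,\ \sqrt{\frac{LD}{\Gamma\sigma\sqrt n}}\right\},
\end{equation}
which does not increase with $n$.
The overhead $3J^2$ depends on $n$ only through $\log\log n$.
Each reply is one vector, and it can be rounded to $\tilde O(d)$ bits (Appendix~\ref{app:error}).
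\end{remark}

For smooth losses and large $n$, the consensus rounds can be omitted, and any robust mean estimator can be used.

\begin{theorem}\label{thm:reduction}
Run Algorithm~\ref{alg:main} with $T=0$ in every phase, a $\Lambda$-accurate rule, and
\[
\varepsilon=C\left(\frac{\Lambda D}{\sqrt n}+\frac{LD^2}{n}\right),
\]
where $L<\infty$ and $n\ge16\log_2^2(2+GD/\varepsilon)$.
Then it uses $2J^2$ rounds and $\E\Delta(x_{\rm out})\le\varepsilon$.
If the gradient noise satisfies (V) and has variance at most $\sigma_0^2\le\sigma^2$ in every direction, there is a rule with $\Lambda=O(\sigma/\sqrt M+\sigma_0\sqrt\alpha)$.
\end{theorem}

\begin{remark}
For noise with identity covariance and $D=1$, the rate is $\sqrt{d/(Mn)}+\sqrt{\alpha/n}+L/n$.
The Byzantine term is free of $d$, and no strong convexity is needed.
The particular rule that we analyze is not computationally efficient.
\end{remark}

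\section{Lower Bounds}\label{sec:lower}
The first term of Theorem~\ref{thm:main} is necessary, up to a factor $\sqrt{\ln(1/\alpha)}$ under (B).
This is essentially known \citep{alistarh,yin}, and we include a proof for our setting.

\begin{proposition}\label{prop:stat}
With any amount of communication, the worst-case excess loss for linear losses is $\Omega((\alpha+M^{-1/2})\sigma D/\sqrt n)$ under (B) and $\Omega((\sqrt\alpha+M^{-1/2})\sigma D/\sqrt n)$ under (V), where $G=\sigma$.
\end{proposition}

The second term is also necessary.
Some limit on replies is needed for this, since otherwise the workers could send all their data at once.
We impose no other restriction: protocols may be randomized, and the server may send arbitrarily long private messages.

\begin{theorem}\label{thm:lower}
Let $n,M,R,B\ge1$ be integers, $\alpha\in[0,1/3]$, $\sigma,D>0$, $L\in(0,\infty]$, and $q:=\lceil\log_2(1000\,nBR^3/a)\rceil$.
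There is a loss in dimension $d=O(nR^3q^4)$, satisfying our assumptions with (B) and $G=\sigma$, for which the following holds.
For every $R$-round protocol with $B$-bit replies, some distribution and adversary force
\[
\E\Delta(x_{\rm out})\ge\Omega\left(\min\left\{\frac{\sigma D}{qR\sqrt n},\ \frac{LD^2}{q^2nR^2}\right\}\right).
\]
The adversary never inspects the samples, and it corrupts at most $\alpha M$ adaptively chosen workers over the entire run.
\end{theorem}

The minimizer encodes a sequence of secret strings.
Each bit of a string is planted in a large random table, at the position named by the previous string.
A worker that does not know this position can say little about the planted bit.
Many such weak hints would reveal it, but the adversary can erase all of them within its budget.
The server therefore advances by only one string per round.
The next result shows that the faults are responsible for this.

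\begin{proposition}\label{prop:separation}
Let $\alpha>0$, and consider the distributions in the proof of Theorem~\ref{thm:lower}, which are the same for all $M\ge1/\alpha$.
If no reply is corrupted and $M\ge\mathrm{poly}(nBR/\alpha)\ln(e/\delta)$, then one round of two-bit replies finds an exact minimizer with probability $1-\delta$.
\end{proposition}

\begin{remark}
Since $d$ depends on $B$ only through $\log B$, Theorem~\ref{thm:lower} covers replies of any length polynomial in $d$.
Hence \eqref{eq:rmin} is the worst-case round complexity of reaching the statistical error, up to logarithmic factors.
For Lipschitz losses and $M\ge\alpha^{-2}$, it equals $\tilde\Theta(1/\alpha)$.
\end{remark}

\section{Conclusions and Future Work}
We determined, up to logarithmic factors, how the excess loss of Byzantine-robust convex learning depends on the number of rounds.
The polynomial dependence on the sample size can be removed, but the remaining rounds cannot be traded for more workers.
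Our results concern the worst case over the dimension and allow unrestricted local computation.
It would be interesting to find the trade-off in fixed dimension, or against an adversary that knows future samples.
It is also open how many rounds the directional rate of Theorem~\ref{thm:reduction} requires for nonsmooth losses.

\appendix
\section{Consequences of the Assumptions}
For vectors $\xi=(\xi_1,\dots,\xi_M)$, define
\[
\err(\xi):=\norm{\avg_i\xi_i}+\alpha\theta+\avg_i(\norm{\xi_i}-\theta)_+ .
\]
By the triangle inequality,
\begin{equation}\label{eq:lip}
\err(\xi')\le\err(\xi)+2\avg_i\norm{\xi_i'-\xi_i}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $\xi_1,\dots,\xi_M$ be i.i.d., each the mean of $m$ i.i.d.\ centered vectors.
Suppose that these vectors have second moment at most $4\sigma^2$ in case (V), or norm at most $2\sigma$ in case (B).
For $\theta=2s\sigma/\sqrt m$, we have $\E\,\err(\xi)^2\le16\Gamma^2\sigma^2/m$.
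\end{lemma}
\begin{proof}
We first show that $\E(\norm{\xi_i}-\theta)_+\le a\theta$.
In case (V), the left side is at most $\E\norm{\xi_i}^2/\theta\le\theta/s^2=a\theta$.
In case (B), Hoeffding's inequality in Hilbert space \citep[Theorem~3.5]{pinelis} gives $\Pr(\norm{\xi_i}\ge2r\sigma/\sqrt m)\le2e^{-r^2/2}$.
Since $s\ge1$, the left side is at most
\[
\frac{2\sigma}{\sqrt m}\int_s^\infty2e^{-r^2/2}\,dr\le\frac{2\sigma}{\sqrt m}\cdot\frac as\le a\theta .
\]
By independence, both $\E\norm{\avg_i\xi_i}^2$ and the variance of $\avg_i(\norm{\xi_i}-\theta)_+$ are at most $4\sigma^2/(Mm)$.
Hence $(\E\,\err(\xi)^2)^{1/2}\le4\sigma/\sqrt{Mm}+2a\theta=4\Gamma\sigma/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:chi}
For fixed $u,y\in\X$, the local error in \eqref{eq:zeta} satisfies
$\E\norm{\chi_i}^2\le\frac4m\min\{\sigma^2,L(\Delta(u)+\Delta(y))\}$.
\end{lemma}
\begin{proof}
The vector $\chi_i$ is the centered mean of $m$ independent copies of $\nabla f(u;z)-\nabla f(y;z)$, so the first bound follows from the noise assumption.
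A convex $L$-smooth function $\psi$ satisfies $\norm{\nabla\psi(x)-\nabla\psi(x')}^2\le2L(\psi(x)-\psi(x')-\ip{\nabla\psi(x')}{x-x'})$ \citep[Theorem~2.1.5]{nesterov}.
Apply this to $f(\cdot;z)$ with $x'=x^\star$, and use $\ip{\nabla F(x^\star)}{x-x^\star}\ge0$.
This gives $\E\norm{\nabla f(x;z)-\nabla f(x^\star;z)}^2\le2L\Delta(x)$ for $x\in\X$.
Taking $x=u$ and $x=y$ yields the second bound.
\end{proof}

\section{Auxiliary Inequalities}
The lemmas in this section are deterministic. The first is standard.

\begin{lemma}\label{lem:median}
If $\tilde p_i=p_i$ for all but at most $M/3$ indices and $\mu$ is a geometric median of the $\tilde p_i$, then $\norm{\mu-p}\le6\avg_i\norm{p_i-p}$ for every $p$.
\end{lemma}
\begin{proof}
The difference $\norm{\tilde p_i-\mu}-\norm{\tilde p_i-p}$ is at least $\norm{\mu-p}-2\norm{p_i-p}$ for an unchanged index, and at least $-\norm{\mu-p}$ for the others.
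These differences have a nonpositive sum, so $\frac M3\norm{\mu-p}\le2\sum_i\norm{p_i-p}$.
\end{proof}

\begin{lemma}\label{lem:shift}
If $\norm b\le6\avg_i\norm{\xi_i}$, then $\avg_i(\norm{\xi_i+b}-7\theta)_+\le7\avg_i(\norm{\xi_i}-\theta)_+$.
\end{lemma}
\begin{proof}
With $r_i=(\norm{\xi_i}-\theta)_+$, we have $\norm{\xi_i+b}\le7\theta+r_i+6\avg_jr_j$.
\end{proof}

\begin{lemma}\label{lem:agg}
If $\tilde g_i=g+\xi_i$ for all but at most $\alpha M$ indices, then $\norm{\Agg_\theta(\tilde g_1,\dots,\tilde g_M)-g}\le28\,\err(\xi)$.
\end{lemma}
\begin{proof}
Keep the median $\mu$ fixed.
Restoring the corrupted vectors changes the clipped average by at most $28\alpha\theta$.
Removing the clipping then changes it by at most $\avg_i(\norm{\xi_i+g-\mu}-14\theta)_+$.
By Lemmas~\ref{lem:median} and~\ref{lem:shift}, this is at most $7\avg_i(\norm{\xi_i}-\theta)_+$.
After both changes, the estimate equals $g+\avg_i\xi_i$.
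\end{proof}

\section{Convergence Bounds}

\begin{lemma}\label{lem:consensus}
For every realization of the samples and every choice of corruptions, Algorithm~\ref{alg:phase} satisfies
\begin{equation}\label{eq:start}
\lambda\norm{x_0-u}\le6\avg_i\norm{\zeta_i}.
\end{equation}
If $T\ge1$, then also
\[
\lambda^2\norm{\hat x-u}^2\le\frac{392}{T^2}\avg_i\norm{\zeta_i}^2+17\big(28\,\err(\zeta)\big)^2 .
\]
\end{lemma}
\begin{proof}
Optimality of $u$ gives $\ip{\nabla F(u)+\lambda(u-c)}{p-u}\ge0$ for $p\in\X$.
Since $\nabla h_i$ is monotone and $\nabla h_i(u)=\nabla F(u)+\zeta_i$,
\begin{equation}\label{eq:mono}
\ip{\nabla h_i(p)}{p-u}\ge\ip{\zeta_i+\lambda(c-u)}{p-u}\qquad\text{for all }p\in\X.
\end{equation}
Optimality of $p_i$ gives $\ip{\nabla h_i(p_i)}{p_i-u}\le\lambda\ip{c-p_i}{p_i-u}$.
Together with \eqref{eq:mono}, this yields $\lambda\norm{p_i-u}\le\norm{\zeta_i}$, and Lemma~\ref{lem:median} proves \eqref{eq:start}.

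\paragraph{Step 1: isolating the errors.}
Define
\[
v_i^\star:=\zeta_i+\lambda(x_0-u),\qquad I:=\{i:\norm{v_i^\star}\le\tau\},\qquad V:=\avg_i\norm{v_i^\star}^2 .
\]
By \eqref{eq:start}, $V\le49\avg_i\norm{\zeta_i}^2$.
For $0\le t\le T$, let
\[
q_t:=\hat v_t-\lambda(x_0-u)=\hat v_t-\avg_iv_i^\star+\avg_i\zeta_i,
\qquad
\delta_t:=\frac1M\sum_{i\in I}(v_i^t-v_i^\star).
\]
Clipping ensures that $\norm{\hat v_t-\avg_iv_i^t}\le2\alpha\tau$.
For $i\notin I$, we have $\norm{v_i^t-v_i^\star}\le2\norm{v_i^\star}\le4(\norm{v_i^\star}-7\theta)$.
Hence \eqref{eq:start} and Lemma~\ref{lem:shift} give
\begin{equation}\label{eq:E}
\norm{q_t-\delta_t}\le\norm{\avg_i\zeta_i}+28\alpha\theta+28\avg_i(\norm{\zeta_i}-\theta)_+\le E:=28\,\err(\zeta).
\end{equation}

\paragraph{Step 2: the workers.}
The gradient of the local objective at $p_i^t$ is $\nabla h_i(p_i^t)+\lambda(x_0-c)-v_i^t$.
Optimality of $p_i^t$ and \eqref{eq:mono} therefore give $\ip{v_i^t-v_i^\star}{p_i^t-u}\ge0$.
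For $i\in I$, the vector $v_i^t$ is a projection onto a ball that contains $v_i^\star$, so
\[
\eta_t\ip{x_t-p_i^t}{v_i^t-v_i^\star}\ge\ip{v_i^t-v_i^{t-1}}{v_i^t-v_i^\star}.
\]
Combining the two inequalities,
\[
2\eta_t\ip{x_t-u}{v_i^t-v_i^\star}\ge\norm{v_i^t-v_i^\star}^2-\norm{v_i^{t-1}-v_i^\star}^2+\norm{v_i^t-v_i^{t-1}}^2 .
\]
Let $w_t:=\lambda(u-x_t)$, so that $2\eta_t(x_t-u)=-tw_t/2$.
Sum over $t$ and $i\in I$, divide by $M$, and use $v_i^0=0$ and Jensen's inequality:
\begin{equation}\label{eq:workers}
\sum_{t=1}^Tt\ip{w_t}{\delta_t}\le2V-2\sum_{t=1}^T\norm{\delta_t-\delta_{t-1}}^2 .
\end{equation}

\paragraph{Step 3: the server.}
Let $Z_t:=\sum_{r=1}^trq_r$ and $\Phi_t:=\norm{Z_t}^2/(2A_t)$, with $\Phi_0:=0$.
The definition of $x_t$ reads $A_tw_t=Z_{t-1}+tq_{t-1}$, so $Z_t-A_tw_t=t(q_t-q_{t-1})$.
Completing squares,
\begin{align*}
\Phi_t&=\ip{Z_t}{w_t}-\frac{A_t}2\norm{w_t}^2+\frac{t^2}{2A_t}\norm{q_t-q_{t-1}}^2,\\
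\Phi_{t-1}&\ge\ip{Z_{t-1}}{w_t}-\frac{A_{t-1}}2\norm{w_t}^2 .
\end{align*}
Subtracting, and using $t^2\le2A_t$ and then \eqref{eq:E},
\begin{align*}
\Phi_t-\Phi_{t-1}&\le t\ip{q_t}{w_t}-\frac t2\norm{w_t}^2+\norm{q_t-q_{t-1}}^2\\
&\le t\ip{\delta_t}{w_t}+\frac t2E^2+2\norm{\delta_t-\delta_{t-1}}^2+8E^2 .
\end{align*}
Summing and applying \eqref{eq:workers} gives $\Phi_T\le2V+A_TE^2/2+8TE^2$.
The output is the projection of $u-Z_T/(\lambda A_T)$ onto $\X$, and $u\in\X$.
Since $A_T\ge\max\{T,T^2/2\}$,
\[
\lambda^2\norm{\hat x-u}^2\le\frac{2\Phi_T}{A_T}\le\frac{8V}{T^2}+17E^2 .\qedhere
\]
\end{proof}

\section{Error Bound}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Recall that $\zeta_i=e+\chi_i$, so $\avg_i\norm{\zeta_i}^2\le2\norm e^2+2\avg_i\norm{\chi_i}^2$.
In case (ii), we have $\E\norm e^2\le\Lambda^2/m$, and the claim follows from \eqref{eq:start} and Lemma~\ref{lem:chi}.

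In case (i), let $\xi_i:=\nabla F_i(y)-\nabla F(y)$.
Lemma~\ref{lem:agg} gives $\norm e\le28\,\err(\xi)$, and \eqref{eq:lip} gives $\err(\zeta)\le\err(\chi)+2\norm e$.
By Lemma~\ref{lem:consensus}, there is an absolute constant $C_0$ with
\[
\lambda^2\norm{\hat x-u}^2\le C_0\Big(\err(\xi)^2+\err(\chi)^2+\frac1{T^2}\avg_i\norm{\chi_i}^2\Big).
\]
The right side depends only on the fresh samples and the fixed points $u$ and $y$.
Lemma~\ref{lem:tail} applies to both $\xi$ and $\chi$, and Lemma~\ref{lem:chi} bounds the last term.
\end{proof}

The next rule estimates every direction separately, following \citet{lugosi}.

\begin{lemma}\label{lem:directional}
If (V) holds and the noise has variance at most $\sigma_0^2\le\sigma^2$ in every direction, there is an $O(\sigma/\sqrt M+\sigma_0\sqrt\alpha)$-accurate rule.
\end{lemma}
\begin{proof}
Let $\mathcal N$ be a finite $1/2$-net of the unit sphere and $\theta=\sigma_0/\sqrt{am}$.
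For $v\in\mathcal N$, let $g_v$ be $\Agg_\theta$ applied to the scalars $\ip v{\tilde g_i}$.
Let $\hat g$ minimize $\max_{v\in\mathcal N}|\ip v{\hat g}-g_v|$.
Write $g=\nabla F(y)$ and $\xi_i=\nabla F_i(y)-g$.
The net property, the minimality of $\hat g$, and Lemma~\ref{lem:agg} give
\[
\norm{\hat g-g}\le2\max_{v\in\mathcal N}|\ip v{\hat g-g}|\le4\max_{v\in\mathcal N}|g_v-\ip vg|\le112\max_{v\in\mathcal N}\err\big((\ip v{\xi_i})_i\big).
\]
Let $\varphi(t)=(|t|-\theta)_+$.
As in Lemma~\ref{lem:tail}, $\E\varphi(\ip v{\xi_1})\le a\theta$.
The last maximum is therefore at most $\norm{\avg_i\xi_i}+2a\theta+W$, where
\[
W:=\max_{v\in\mathcal N}\big|\avg_i\varphi(\ip v{\xi_i})-\E\varphi(\ip v{\xi_1})\big|.
\]
Symmetrization with independent signs $\epsilon_i$ costs a factor $2$ in $L^2$.
Since $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, the contraction principle removes $\varphi$ at the cost of another factor $2$ \citep[Lemma~6.3 and Theorem~4.12]{ledoux}.
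Thus $\E W^2\le16\,\E\norm{\avg_i\epsilon_i\xi_i}^2\le16\sigma^2/(Mm)$.
Finally, $a\theta\le(\sigma_0\sqrt\alpha+\sigma/\sqrt M)/\sqrt m$.
\end{proof}

\paragraph{Finite precision.}
In Theorem~\ref{thm:main}, let the workers clip their first reply to radius $G+\theta$.
This moves it by at most $(\norm{\xi_i}-\theta)_+$, so by \eqref{eq:lip} it at most triples $\err(\xi)$.
All replies now lie in known balls.
Round the transmitted $p_i$ to precision $\varrho/\lambda$ and the other replies to precision $\varrho:=\Gamma\sigma/\sqrt n$, leaving the workers' own states exact.
This adds $O(\varrho)$ to the bounds on $\norm e$, $\lambda\norm{x_0-u}$, $\sqrt V$ and $\norm{q_t-\delta_t}$, so only $C_1$ changes.
Since $\kappa_J\le\mathrm{poly}(2+GD/\varepsilon)$, each reply takes $\tilde O(d)$ bits.

\section{Loss Bound}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:reduction}]
For Theorem~\ref{thm:main}, put $\Lambda=\Gamma\sigma$.
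For Theorem~\ref{thm:reduction}, put $R=1$; its last claim is Lemma~\ref{lem:directional}.
The sample and round counts follow from $\sum_{k,j\ge1}2^{-k-j}=1$.
The condition on $n$ implies $n\ge4^J$.
Hence phase $j$ of epoch $k$ has $m\ge n2^{-k-j-1}$ and $\max\{T,1\}\ge R2^{-k-j}$.
With $C=2^{22}C_1$, the definition of $\varepsilon$ gives
\begin{equation}\label{eq:eps}
\frac{C_1}n\left(\Lambda^2+\frac{\min\{\sigma^2,L\varepsilon\}}{R^2}\right)\le\frac{2C_1}{C}\cdot\frac{\varepsilon^2}{D^2}=2^{-21}\frac{\varepsilon^2}{D^2}.
\end{equation}
Let $\varepsilon_k:=\kappa_k\varepsilon$.
We show that if the anchor of epoch $k$ has $\E\Delta(y)\le\varepsilon_{k+1}$, then the output of the epoch has expected excess loss at most $\varepsilon_k$.
This suffices, because the first anchor has $\Delta(y)\le GD\le\varepsilon_{J+1}$, and $\varepsilon_1=\varepsilon$.

Fix $k$.
Let $\lambda_j=\kappa_j\varepsilon_k/D^2$, $u_j$ and $c_j$ be the weight, target and output of phase $j$.
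Comparing $u_1$ with $x^\star$, and $u_{j+1}$ with $u_j$, in \eqref{eq:u} gives
\begin{equation}\label{eq:prox}
\Delta(u_1)\le\frac{\varepsilon_k}2,\qquad
\Delta(u_{j+1})\le\Delta(u_j)+\frac{\lambda_{j+1}}2\norm{u_j-c_j}^2 .
\end{equation}
Suppose that $\E\Delta(u_j)\le\varepsilon_k$.
The samples of phase $j$ are independent of everything that precedes it, so Lemma~\ref{lem:phase} applies conditionally on the past.
By concavity of the minimum, \eqref{eq:eps} and \eqref{eq:kappa},
\begin{align*}
\lambda_j^2\,\E\norm{c_j-u_j}^2
&\le\frac{2C_18^{k+j}}n\left(\Lambda^2+\frac{\min\{\sigma^2,2L\kappa_{k+1}\varepsilon\}}{R^2}\right)\\
&\le2^{-19}8^{k+j}\kappa_{k+1}\frac{\varepsilon^2}{D^2}
\le2^{3j-10}\frac{\varepsilon_k^2}{D^2}.
\end{align*}
That is, $\E\norm{c_j-u_j}^2\le2^{3j-10}D^2/\kappa_j^2$.
By \eqref{eq:prox} and \eqref{eq:kappa}, it follows that $\E\Delta(u_{j+1})\le\E\Delta(u_j)+2^{-j-2}\varepsilon_k$.
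By induction, $\E\Delta(u_j)\le3\varepsilon_k/4$ and the distance bound holds for every $j\le J$.
Finally, the choice of $J$ gives
\[
\E\Delta(c_J)\le\frac{3\varepsilon_k}4+GD\,\frac{2^{3J/2-5}}{\kappa_J}\le\frac{3\varepsilon_k}4+\frac{GD}4\,2^{-2^{J-1}}\le\varepsilon_k .\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}
Symbols introduced in this section are local to it.

\subsection{The Hard Instances}
Replacing a loss $f(x;z)$ by $\sigma Df(x/D;z)$ multiplies its excess loss by $\sigma D$ and its smoothness by $\sigma/D$.
We may therefore assume that $\sigma=D=1$.
We may also assume that $L<\infty$, since a sufficiently large finite value covers $L=\infty$.
Set
\[
\ell=4q,\qquad N=22n,\qquad K=\ell(R+1),\qquad\nu=\frac1{32K},\qquad\rho=\frac1{2\sqrt{NK}}.
\]
The choice of $q$ ensures that $2^\ell\ge32K$.

\paragraph{Secrets and samples.}
There are $N$ \emph{chains}, each with $K$ \emph{layers} divided into $R+1$ \emph{blocks}.
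Layer $p=(b-1)\ell+j$, where $j\in[\ell]$, belongs to block $b$.
The secret $S$ consists of strings $S_{c,b}\in\{0,1\}^\ell$ for $c\in[N]$ and $b\in[R+1]$, and we put $S_{c,0}=0^\ell$.
We write $S_{\le r}$ and $S_{<r}$ for the strings with $b\le r$ and $b<r$.

A sample from $\D_S$ is a list $z=(c_p,\mathsf T_p)_{p\in[K]}$ with independent entries.
For $p=(b-1)\ell+j$, the chain $c_p\in[N]$ is uniform.
The table $\mathsf T_p:\{0,1\}^\ell\to\{0,1\}$ is uniform subject to one \emph{planted} entry:
\[
\mathsf T_p(S_{c_p,b-1})=S_{c_p,b}[j].
\]
The hybrid law $\D_{S,r}$ is defined in the same way, except that nothing is planted in blocks $b>r$.
It depends only on $S_{\le r}$.

\paragraph{States.}
A state is a pair $\omega=(u,v)$ of binary strings with $|u|=\ell$ and $|v|<\ell$.
A table $\mathsf T$ defines a transition $\pi_{\mathsf T}$ as follows.
Append the bit $\mathsf T(u)$ to $v$, obtaining $v'$.
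Then $\pi_{\mathsf T}(u,v)$ is $(u,v')$ if $|v'|<\ell$, and $(v',\emptyset)$ otherwise.
The \emph{true states} of chain $c$ are
\[
\omega_{c,p-1}=(S_{c,b-1},\,S_{c,b}[1..j-1])\ \text{ for }p=(b-1)\ell+j,\qquad\omega_{c,K}=(S_{c,R+1},\emptyset).
\]
Every sample from $\D_S$ satisfies $\pi_{\mathsf T_p}(\omega_{c_p,p-1})=\omega_{c_p,p}$.

Fix unit vectors $w(\omega)\in\reals^{d_0}$, with $d_0=6\ell/\nu^2$, such that $|\ip{w(\omega)}{w(\omega')}|\le\nu$ for $\omega\ne\omega'$.
Such vectors exist: there are fewer than $2^{2\ell}$ states, so normalized random sign vectors fail with probability at most $2^{4\ell}e^{-d_0\nu^2/2}<1$.

\paragraph{The loss.}
A point $x$ has components $x_{c,p}\in\reals^{d_0}$ for $c\in[N]$ and $p\in[K]$, so $d=NKd_0=O(nR^3q^4)$.
Let $\X$ be the ball of radius $1/2$, and let $x_{c,0}$ denote the constant $\rho\,w(0^\ell,\emptyset)$.
Define
\begin{align*}
f_0(x;z)&:=\frac1{2\sqrt K}\sum_{p=1}^K\max_\omega\Big(\ip{w(\omega)}{x_{c_p,p-1}}-\ip{w(\pi_{\mathsf T_p}(\omega))}{x_{c_p,p}}-2\nu\rho\Big)_+,\\
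f(x;z)&:=\frac12\min_{x'\in\reals^d}\big\{f_0(x';z)+L\norm{x-x'}^2\big\}.
\end{align*}
The function $f_0$ is convex and nonnegative.
It is $1$-Lipschitz, because moving $x$ by $\delta$ changes the sum by at most $\sum_p(\norm{\delta_{c_p,p-1}}+\norm{\delta_{c_p,p}})\le2\sqrt K\norm\delta$.
Being half of a Moreau envelope, $f$ is convex, $L$-smooth and $\frac12$-Lipschitz, so all assumptions hold.

\begin{lemma}\label{lem:instance}
Under $\D_S$, let $F_0(x):=\E f_0(x;z)$ and $t_c(x):=\ip{w(\omega_{c,K})}{x_{c,K}}$.
Then $\min_\X F=0$, and
\[
F_0(x)\ge\frac1{2\sqrt K}\Big(\frac{15}{16}\rho-\frac1N\sum_{c=1}^Nt_c(x)\Big),
\qquad F(x)\ge\Psi(F_0(x)),
\]
where $\Psi$ is a convex nondecreasing function with $\Psi(t)\ge\min\{t/4,Lt^2/2\}$ for $t\ge0$.
\end{lemma}
\begin{proof}
The point $x^\star$ with $x^\star_{c,p}=\rho\,w(\omega_{c,p})$ has norm $1/2$.
At this point, the difference of inner products in $f_0$ is zero if $\omega$ is the true state, and at most $2\nu\rho$ otherwise.
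Hence $f(x^\star;z)=f_0(x^\star;z)=0$.

For any $x$, bound each maximum from below by its value at the true state, without the positive part.
After averaging over $c_p$, the sum telescopes along each chain to $\rho-t_c(x)-2\nu\rho K$.
This is the first inequality.

Since $f_0$ is nonnegative and $1$-Lipschitz, $f\ge\Psi(f_0)$ for $\Psi(t):=\frac12\min_{r\ge0}\{(t-r)_++Lr^2\}$.
This function equals $Lt^2/2$ for $0\le t\le1/(2L)$ and $t/2-1/(8L)$ for larger $t$, so it has the stated properties.
Jensen's inequality completes the proof.
\end{proof}

\subsection{What One Worker Can Reveal}

\begin{lemma}\label{lem:hide}
Fix $r\in[R]$ and $S_{<r}$, and let the rest of $S$ be uniform.
Let $\phi$ be a randomized map from $n$ samples to a set of size at most $2^{BR}$, which does not depend on the rest of $S$.
Let $P_S$ and $Q_S$ be the laws of its output on samples from $\D_S$ and from $\D_{S,r}$.
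Then
\[
\E_S\TV(P_S,Q_S)\le\gamma:=2N(R+1)\sqrt{BR}\,2^{-q}.
\]
\end{lemma}
\begin{proof}
The chain indices of the samples have the same law in both cases and are independent of $S$.
By convexity of total variation, we may condition on them.
Let \emph{group} $(c,b)$ consist of the tables, over all $n$ samples, that lie in block $b$ and have chain index $c$.
Its size is binomial with parameters $n\ell$ and $1/N$, so it exceeds $q$ with probability at most $(en\ell/(qN))^q\le2^{-q}$.
At a cost of $N(R+1)2^{-q}$, we may assume that every group has at most $q$ tables.
Call the bit $S_{c,b}[j]$ \emph{covered} if group $(c,b)$ contains a table from layer $(b-1)\ell+j$.
Each string has at most $q$ covered bits.

We pass from $\D_{S,r}$ to $\D_S$ by planting the groups with $b>r$ one at a time.
Consider the step that plants group $(c,b)$, and fix all of $S$ except the uncovered bits of $U:=S_{c,b-1}$.
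Since $b-1\ge r$, the string $U$ is uniform on at least $2^{\ell-q}$ values.
Its uncovered bits affect only the position at which group $(c,b)$ is planted.
In particular, the law of the samples before this step does not depend on them.

Under that law, let $Y$ be the output of $\phi$, and let $X_u$ list the entries at position $u$ of the tables in the group.
The $X_u$ are independent and uniform, each on at most $2^q$ values.
The step amounts to conditioning on $X_U=\mathsf x$ for a fixed list $\mathsf x$ of covered bits.
By independence, the mutual informations satisfy $\sum_uI(X_u;Y)\le H(Y)\le BR$ in nats.
Moreover, $I(X_u;Y)$ is the average over $\mathsf x'$ of $\KL(P_{Y\mid X_u=\mathsf x'}\,\|\,P_Y)$.
Therefore,
\[
\sum_u\Pr(U=u)\KL\big(P_{Y\mid X_u=\mathsf x}\,\|\,P_Y\big)\le2^{q-\ell}\cdot2^q\sum_uI(X_u;Y)\le2^{-2q}BR .
\]
By Pinsker's and Jensen's inequalities, the step changes the law of $Y$ by at most $2^{-q}\sqrt{BR}$ in expected total variation.
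There are at most $NR$ steps.
\end{proof}

\subsection{The Adversary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $S$ uniformly.
We may give each worker all of its samples at the start.

\paragraph{Step 1: filtering the replies.}
Fix a worker, and feed it a given sequence of $r$ server messages.
Let $P_r(\cdot\mid\mathsf h)$ be the conditional law of its $r$-th reply, given its earlier replies $\mathsf h$, when its samples come from $\D_S$.
Define $Q_r(\cdot\mid\mathsf h)$ in the same way for $\D_{S,r}$, with a fixed default if $\mathsf h$ has probability zero.
Both laws depend on the worker and on the server messages, which we omit from the notation.

Ignoring its budget for now, the adversary attaches a \emph{filter} with independent coins to each worker.
While the worker is uncorrupted, the filter passes its reply through a maximal coupling of $P_r(\cdot\mid\mathsf h)$ and $Q_r(\cdot\mid\mathsf h)$ and delivers the result.
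If this changes the reply, the worker becomes corrupted.
In later rounds, its replies are drawn directly from the laws $Q_r$.

Staying uncorrupted depends on the samples only through the replies so far.
Thus, given $\mathsf h$ and that the worker is uncorrupted, its next honest reply has law $P_r(\cdot\mid\mathsf h)$.
In all cases, then, the delivered reply has law $Q_r(\cdot\mid\mathsf h)$.
Given $S$, the filtered workers use independent randomness.
Each can therefore be replaced, without changing the law of the interaction, by an \emph{ideal worker} that draws its replies from the $Q_r$.
Through round $r$, an ideal worker uses only $S_{\le r}$.
Hence the server's output $\bar x$ in the filtered run is independent of the strings $S_{c,R+1}$.

\paragraph{Step 2: counting corruptions.}
Fix a worker $i$ and a round $r$.
Replace the other workers by ideal ones, and fix their coins, the server's coins and $S_{<r}$.
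The first $r$ messages to worker $i$ are now functions of its earlier replies, and these functions do not depend on the rest of $S$.
Running the honest worker $i$ against them defines a map $\phi$ from its samples to its first $r$ replies, to which Lemma~\ref{lem:hide} applies.
The conditional laws of the last reply under $P_S$ and $Q_S$ are $P_r$ and $Q_r$.

The filtered worker reaches round $r$ uncorrupted, with history $\mathsf h$, with probability at most $P_S(\mathsf h)$.
So it first becomes corrupted in round $r$ with probability at most
\[
\sum_{\mathsf h}P_S(\mathsf h)\TV\big(P_r(\cdot\mid\mathsf h),Q_r(\cdot\mid\mathsf h)\big)
\le\TV(P_S,Q_S)+\frac12\sum_{\mathsf h}|P_S(\mathsf h)-Q_S(\mathsf h)|\le2\TV(P_S,Q_S).
\]
Averaging, and summing over $i$ and $r$, the expected number of corrupted workers is at most $2\gamma RM$.
By the choice of $q$, this is at most $aM/5$.
An integer that exceeds $\alpha M$ is at least $aM$, so the budget is exceeded with probability at most $1/5$.
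The actual adversary runs the filters and stops interfering if it is about to exceed its budget.
Thus $x_{\rm out}=\bar x$ with probability at least $4/5$.

\paragraph{Step 3: bounding the loss.}
The Gram matrix of the $2^\ell$ vectors $w(u,\emptyset)$ has spectral norm at most $1+2^\ell\nu$.
Since $S_{c,R+1}$ is uniform and independent of $\bar x$,
\[
\frac1N\sum_c\E\,t_c(\bar x)^2\le\frac{2^{-\ell}+\nu}N\,\E\norm{\bar x}^2\le\frac1{64KN}=\frac{\rho^2}{16}.
\]
Using $F_0\ge0$ on the event $x_{\rm out}\ne\bar x$, Lemma~\ref{lem:instance} gives
\[
\E F_0(x_{\rm out})\ge\frac1{2\sqrt K}\Big(\frac45\cdot\frac{15}{16}\rho-\frac1N\sum_c\E|t_c(\bar x)|\Big)\ge\frac{\rho}{4\sqrt K}=\frac1{8K\sqrt N}.
\]
By the same lemma and Jensen's inequality, $\E\Delta(x_{\rm out})\ge\Psi(1/(8K\sqrt N))$.
This holds on average over $S$, and hence for some $S$.
Substituting $K\le8qR$ and $N=22n$ proves the theorem.
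\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separation}]
Assign a team of $\lceil N\ln(NK/\delta)\rceil$ workers to each triple $(c,p,u)\in[N]\times[K]\times\{0,1\}^\ell$.
A member of this team inspects its first sample, and replies $\mathsf T_p(u)$ if $c_p=c$ and a blank otherwise.
Consider the $NK$ teams with $p=(b-1)\ell+j$ and $u=S_{c,b-1}$.
With probability at least $1-\delta$, each of them sends a nonblank reply, and every such reply equals $S_{c,b}[j]$.
Starting from $S_{c,0}=0^\ell$, the server reads off the strings one block at a time and outputs $x^\star$.
\end{proof}

\subsection{The Statistical Error}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
Let $\X=[-D/2,D/2]$ and $f(x;z)=zx$, and let $\D_\pm$ be two laws with means $\pm\mu$.
At every $x$, the two excess losses sum to $\mu D$.
If the laws of the output are within total variation $1/2$, one of the two expected excess losses is therefore at least $\mu D/4$.

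This condition holds without corruptions if $\TV(\D_+^{Mn},\D_-^{Mn})\le1/2$.
It can also be enforced if $\TV(\D_+^n,\D_-^n)\le\alpha/4$.
In that case, there are laws $\mathcal N_\pm$ for which the two mixtures $(1-\frac\alpha4)\D_\pm^n+\frac\alpha4\mathcal N_\pm$ coincide.
The adversary selects each worker with probability $\alpha/4$ and runs it on data from $\mathcal N_\pm$.
If it selects more than $\alpha M$ workers, which has probability at most $1/4$, it does nothing.

For (B), let $z\in\{\pm\sigma/2\}$ have mean $\pm\eta\sigma/2$ with $\eta\le1/2$.
Then $\KL(\D_+\|\D_-)\le4\eta^2$, so $\TV(\D_+^m,\D_-^m)\le\eta\sqrt{2m}$.
Take $\eta=1/(4\sqrt{Mn})$ for the first case and $\eta=\alpha/(8\sqrt n)$ for the second.
These instances also satisfy (V).
For the remaining term under (V), let $z=\pm\sigma/\sqrt p$ under $\D_\pm$ with probability $p=\alpha/(4n)$, and $z=0$ otherwise.
Then $\TV(\D_+^n,\D_-^n)\le\alpha/4$ and $\mu=\sigma\sqrt{\alpha/(4n)}$.
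\end{proof}

\end{document}
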